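# Limits of Local Disparity Audits from Small Silos with Vector Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation of many small silos can measure its pooled demographic disparity accurately. We ask whether it can also measure the disparity *within* its silos. Our target is the average local Wasserstein disparity of order $p\in\{1,2\}$, when each silo holds $m$ scores per group from arbitrary laws on $[0,1]^q$. For every fixed $q\ge3$ and $\delta>0$, we construct two populations of silos whose data have **exactly the same distribution** and whose local disparities differ by $\Omega(m^{-p/q-\delta})$. No number of silos and no amount of communication separates them. When also $q\ge2p$, averaging plug-in audits is therefore optimal up to $m^{o(1)}$, and no estimator of $W_p^p$, whatever its variance, has polynomially smaller worst-case bias. The construction is a secret-sharing scheme decoded by optimal transport. For $p=2$ we give a matching estimator that uses exponentially many silos, so the limiting error is $m^{-\min(1,2/q)+o(1)}$ in every fixed dimension. For $p=1$ the exponent is $1/q$, except possibly in the plane, which we leave open.

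## 1 Introduction

A scoring system shared by many clinics, branches or schools can be audited at two levels. A regulator may ask whether two groups are treated alike in the whole population, or whether they are treated alike at each institution. Charpentier et al. (2026) show that the answers can differ substantially. For scalar scores with regular densities, their quantile protocol has sampling error $n_{\min}^{-1/2}$ up to logarithms, where $n_{\min}$ is the smallest group count in a silo (their Proposition 4.3). They apply the same estimator inside each silo, and they name multidimensional outputs as a limitation of their approach.

We determine how far such guarantees can go for local audits of vector scores, without density assumptions. Every new silo adds information about the pooled score laws, but it also brings two unknown laws of its own. We allow arbitrarily many silos and full access to their data, and ask what remains unknown.

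### 1.1 Motivation

Two lines of work suggest different answers.

**(i) Many silos can compensate for small samples.** Averaging removes variance, so a large federation can use very noisy statistics with very small bias. A population of coins, each tossed $m$ times, can be learned to accuracy $1/m$, the square of the plug-in error (Tian et al., 2017; Vinayak et al., 2019; see also Lee and Kennedy, 2026). Related questions have been studied for barycenters of sparsely sampled laws on the line (Bigot et al., 2016; Peng et al., 2026; arXiv:2612.35086).

**(ii) Transport costs are hard to estimate in high dimension.** For one pair of laws in high dimension, the plug-in error $m^{-p/q}$ is nearly optimal (Liang, 2019; Niles-Weed and Rigollet, 2022; Kato and Wang, 2026). The standard argument embeds a total variation problem on $N\approx m\log m$ cells. Its two data distributions are close but unequal, so enough silos tell them apart. In fact, the total variation distance to the uniform law on $N$ cells can be estimated with bias $O(\sqrt N/m)$ by polynomial approximation (Jiao et al., 2018). Exact indistinguishability by that route needs $N\gtrsim m^2$ and yields only $m^{-2p/q}$, again the square of the plug-in error.

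We show that this squaring fails for transport costs in high dimension. There, additional silos do not improve the exponent at all.

**A minimal example.** Let scores be binary, with mean $1/2$ in group 0 and $(1+t)/2$ in group 1. In one population of silos, $t=\pm1/2$ with equal probabilities. In another, $t=-1,0,1$ with probabilities $1/8,3/4,1/8$. The first three moments of $t$ agree, so silos with three scores per group produce identically distributed data. Both populations satisfy global parity. Yet every silo in the first is unfair, three quarters of those in the second are fair, and the average local disparities differ by a factor of two.

### 1.2 Contributions

- **A lower bound for any number of silos.** For $q\ge3$, two populations with identical $m$-sample laws can differ in local disparity by $m^{-p/q-o(1)}$, even if the law of one group is known (Theorem 3.1).
- **Secret sharing decoded by flows.** We share a bit among $K$ bits so that any $K^{1-\delta}$ of them reveal nothing. A flow network recovers it using total supply at most $K^\delta$ per unit of output (Proposition 3.4).
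- **Matching exponents.** Plug-in audits match the lower bound when $q\ge\max(3,2p)$. For $p=2$ and $q\in\{2,3\}$, a new estimator beats the rate $m^{-1/2}$ and attains the optimal exponent, given exponentially many silos (Theorem 4.1 and Corollary 4.2).

**Organization.** Section 2 defines the problem. Section 3 presents the lower bound and Section 4 the upper bounds. Section 5 discusses limitations. Deferred proofs are in the appendices.

## 2 Setting and local disparity

### 2.1 Data model and notation

Silo $j\in[d]$ has unknown score laws $\nu_{j,0},\nu_{j,1}$ on $[0,1]^q$ and holds $m$ draws from each. All draws are independent. Distances are Euclidean and $p\in\{1,2\}$. With equal group weights, the Wasserstein–Fréchet disparity of a pair of laws is $2^{-p}W_p^p$. We write $\mu f=\int f\,d\mu$. Constants $c,C$ never depend on $m$ or $d$.

**Definition 2.1 (Local disparity and minimax risk).**
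$$
L_p=\frac{2^{-p}}d\sum_{j=1}^dW_p^p(\nu_{j,0},\nu_{j,1}),\qquad
\mathcal R_{p,q}(m,d)=\inf_{\widehat L}\sup_{(\nu_{j,s})}\mathbb E|\widehat L-L_p|.
$$
The infimum is over all estimators with access to all the data.

### 2.2 Equivalent populations of silos

An *ensemble* is a finitely supported distribution on pairs $(\nu_0,\nu_1)$. Two ensembles are *$m$-equivalent* if they give the same measure $\mathbb E[\nu_0^{\otimes m}\otimes\nu_1^{\otimes m}]$. Their *gap* is the absolute difference between their values of $\mathbb E\,W_p^p(\nu_0,\nu_1)$.

**Proposition 2.2 (Standard reductions).**

1. If two $m$-equivalent ensembles have gap $\Delta$, then $\mathcal R_{p,q}(m,d)\ge2^{-p-1}\Delta$ for every $d$. Moreover, every estimator of $W_p^p$ from one silo has worst-case bias at least $\Delta/2$.
2. If a bounded statistic $\phi$ of one silo estimates $W_p^p$ with bias at most $\varepsilon$ for all laws, then $\mathcal R_{p,q}(m,d)\le2^{-p}(\varepsilon+\|\phi\|_\infty/\sqrt d)$.

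*Proof.* Draw the silos independently from either ensemble. An estimator has the same mean in both cases, while the means of $L_p$ differ by $2^{-p}\Delta$. Jensen's inequality gives the risk bound, and the same comparison of means gives the bias bound. For part 2, average $2^{-p}\phi$ over silos. ∎

## 3 Exact indistinguishability: construction and bounds

**Theorem 3.1 (Lower bound).** Let $q\ge3$, $p\in\{1,2\}$ and $\delta>0$. There is $c>0$ such that, for every $m\ge1$, there are two $m$-equivalent ensembles on $[0,1]^q$ with gap at least
$$c\,m^{-p/q-\delta}.$$
All score laws are finitely supported, and group 0 has one fixed law throughout both ensembles.

*Remark (Global parity).* Exchanging the group labels with probability $1/2$ preserves equivalence and the gap, and makes the two pooled laws equal. The gap can therefore occur between two ensembles that both satisfy exact global parity.

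### 3.1 Sharing a bit through a flow network

We use the link between moment matching and secret sharing described by Bogdanov et al. (2016). Our decoder must be a flow problem.

A *network* is a finite acyclic directed graph with nonnegative capacities. It has a sink $\mathsf t$ and an output $\mathsf o$, neither with outgoing arcs. Each input $i\in[K]$ has a vertex $u_i$ and a weight $a_i\ge0$. On input $y\in\{0,1\}^K$, a supply $a_iy_i$ is available at $u_i$.

Let $M_0(y)$ be the maximum flow to $\mathsf t$, and $M_1(y)$ the maximum flow to $\{\mathsf t,\mathsf o\}$. The network *outputs* $b\in\{0,1\}$ if $M_1(y)-M_0(y)=b$. Its *load* is $\sum_i a_i$.

**Definition 3.2 (Scheme).** An *$r$-private scheme with $K$ shares* consists of laws $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^K$ and a network, such that:

- any $r$ coordinates have the same joint law under $\mathcal D_0$ and $\mathcal D_1$;
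- the network outputs $b$ on the whole support of $\mathcal D_b$.

The load measures how much the signal shrinks when masses are normalized. The first step is to obtain arbitrary privacy at constant load.

**Lemma 3.3 (Constant load).** For every $r$, there is an $r$-private scheme with load 20.

The proof uses two nearly orthogonal cosets of a code. Nearly orthogonal directions also underlie the graphs of Fischer et al. (2002), and Khot and Naor (2006) use code cosets in transport lower bounds.

This scheme has far too many shares. The next step makes privacy nearly linear in their number.

**Proposition 3.4 (Nearly linear privacy).** For every $\delta\in(0,1)$ and for arbitrarily large $K$, there is an $r$-private scheme with $K$ shares, $r\ge K^{1-\delta}$, and load at most $K^\delta$.

We mask the shares with sparse parities of fresh bits, share those bits in turn, and repeat. The masks are the expander construction of limited independence (Siegel, 2004). Repeated amplification at almost unchanged size is in the spirit of Bun and Thaler (2017).

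### 3.2 From networks to score distributions

**Proposition 3.5 (Embedding).** Let $q\ge3$ and $p\in\{1,2\}$. Fix an $r$-private scheme with $r\ge1$, $K$ shares and load $\lambda$. There is $c>0$ such that, for every $H\ge1$, there are two $r^H$-equivalent ensembles with gap at least
$$\frac cH\,\bigl(4^pK^{p/q}\lambda\bigr)^{-H}.$$
Their laws are finitely supported, and group 0 has one fixed law.

We compose the scheme with itself $H$ times and draw the resulting network in nested cubes. The drawing satisfies the empty-ball condition of Gabriel and Sokal (1969). This turns the textbook reduction from flows to transportation (Ahuja et al., 1993) into an exact identity for Euclidean costs. Three dimensions are needed to avoid crossings.

*Proof of Theorem 3.1.* Apply Proposition 3.4 with a small parameter $\eta$ and with $K^\eta\ge4$. Let $H\ge1$ be minimal with $r^H\ge m$, so that $K^{(1-\eta)H}\le rm$. Since $H\le K^{\eta H}$, Proposition 3.5 gives $m$-equivalent ensembles with gap at least
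$$cK^{-H(p/q+4\eta)}\ge c'm^{-(p/q+4\eta)/(1-\eta)}.$$
Choose $\eta$ so that the last exponent is at most $p/q+\delta$. ∎

## 4 Measurement from one number per silo

The plug-in estimator of $W_p^p$ has the following expected absolute errors, uniformly over laws on the cube.

- For $p=1$ and $q\ge3$, the error is $O(m^{-1/q})$ (Fournier and Guillin, 2015, Theorem 1).
- For $p=2$, it is $O(m^{-2/q})$ if $q\ge5$, $O(m^{-1/2}\log m)$ if $q=4$, and $O(m^{-1/2})$ if $q\le3$ (Chizat et al., 2020, Theorem 2).

Its bias is of order $m^{-1/2}$ already for two fair coins. Low dimensions therefore need a different statistic.

**Theorem 4.1 (A statistic with small bias).** Let $q\ge2$ and $m\ge2$. There is a statistic $\phi$ of $m$ scores per group, with $\|\phi\|_\infty\le C^m$, such that for all laws on $[0,1]^q$,
$$\bigl|\mathbb E\phi-W_2^2(\nu_0,\nu_1)\bigr|\le Cm^{-2/q}(\log m)^{q+3}.$$

The proof adapts three known tools: the Fourier kernel of Jordan (2005) and van Apeldoorn (2021), coverings by Macbeath regions (Arya et al., 2017), and a minimax form of the reweighting idea of Chazelle and Welzl (1989).

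**Corollary 4.2 (Optimal exponents).** Fix $p\in\{1,2\}$ and $q\ge1$ with $(p,q)\ne(1,2)$. Then
$$\inf_d\mathcal R_{p,q}(m,d)=m^{-\min(1,p/q)+o(1)}.$$
This rate is attained when $d\ge C^m$, with each silo sending one real number. If $q\ge\max(3,2p)$, then $\mathcal R_{p,q}(m,d)=m^{-p/q+o(1)}$ uniformly in $d\ge1$.

| Limiting error, up to $m^{o(1)}$ | $q=1$ | $q=2$ | $q=3$ | $q\ge4$ |
|---|---|---|---|---|
| $p=1$ | $m^{-1}$ | open | $m^{-1/3}$ | $m^{-1/q}$ |
| $p=2$ | $m^{-1}$ | $m^{-1}$ | $m^{-2/3}$ | $m^{-2/q}$ |

The column $q=1$ follows from classical approximation theory and is included for comparison.

**Interpretation.** For the squared distance, a large enough federation improves on the rate $m^{-1/2}$ polynomially exactly when $q\le3$. When $q\ge5$, even that rate is out of reach for every protocol and every number of silos. For $q\ge\max(3,2p)$, no jackknife, extrapolation or other bias correction improves the worst-case exponent of the plug-in estimator.

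## 5 Discussion and conclusion

Adding silos of a fixed size eventually determines the pooled score laws. The average local disparity remains unidentified, and in high dimension the uncertainty is almost as large as the error of auditing a single silo.

**Limitations.** Our bounds determine exponents, with very large constants in the construction. The hard laws are discrete, and we prove no lower bound under density bounds that are uniform in $m$. The low-dimensional estimator is an existence result and is not practical. The case $p=1$, $q=2$ remains open, because our network cannot in general be drawn in the plane.

**Conclusion.** When $q\ge\max(3,2p)$, a polynomially better local audit requires larger silos or further assumptions on the scores.

## Impact Statement

These results caution against treating the size of a federation as evidence that its local audits are precise. They concern worst cases and do not show that any particular audit is inaccurate.

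## A Flow networks

### A.1 Composition

Consider an acyclic circuit whose gates are networks. Assign *demands* backwards. The final gate has demand 1. The wire entering input $i$ of a gate with demand $\tau$ has demand $\tau a_i$. Every other gate, and every circuit input, has the total demand of the wires leaving it.

**Lemma A.1 (Circuits).** There is a network whose weights are the demands of the circuit inputs, and which outputs the value of the circuit whenever every gate outputs a bit.

*Proof.* Scale each gate by its demand and merge the sinks. Give each circuit input its own vertex. Replace each wire by an arc whose capacity is its demand.

By max-flow min-cut, $M_0$ and $M_1$ are the minima of
$$\sum_{i:\,u_i\notin Z}a_iy_i+\sum_{e\text{ leaving }Z}c_e$$
over vertex sets $Z\not\ni\mathsf t$, with $\mathsf o\in Z$ and $\mathsf o\notin Z$ respectively.

Take a nonfinal gate whose inputs are already supplies. Let it have demand $\tau$, flow values $M_0',M_1'$ and output $b$. Fix $Z$ outside this gate, and let $s\le\tau$ be the capacity of its outgoing wires with heads outside $Z$. Minimizing over the gate's vertices contributes
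$$\min(\tau M_0'+s,\ \tau M_1')=\tau M_0'+bs.$$
Up to a constant, the gate therefore supplies $b$ times the demand of each outgoing wire. The vertex of a circuit input behaves in the same way. Eliminate the gates in order. The constants cancel in $M_1-M_0$. ∎

An OR gate collects unit supplies at one vertex, which has a unit arc to $\mathsf o$. Adding an arc of capacity $k-1$ to $\mathsf t$ gives an AND gate on $k$ bits. In disjunctive normal form, a parity of at most six bits, or its negation, can thus be computed from the bits and their complements with load at most $32\cdot6=192$.

### A.2 Proof of Lemma 3.3

**Step 1: two families of directions.** Let $\ell$ be a large odd integer and $k=\ell^2$. There is a linear code $\mathcal C\subset\mathbb F_2^k$ of size at most $(2k)^{r\ell}$ whose uniform element has $r\ell$-wise independent uniform bits. To obtain it, evaluate polynomials of degree below $r\ell$ at $k$ points of a binary field of size at most $2k$, and keep one bit of each value.

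Since $\log|\mathcal C|=o(k)$, Hoeffding's inequality and a union bound give $v\in\mathbb F_2^k$ such that $|\sum_i(-1)^{v_i+c_i}|\le k/400$ for all $c\in\mathcal C$. Define two sets of unit vectors:
$$\Theta_1=\{(-1)^c/\ell:c\in\mathcal C\},\qquad \Theta_0=\{(-1)^{c+v}/\ell:c\in\mathcal C\}.$$
Their uniform laws have equal moments up to degree $r\ell$, and
$$|\langle\theta,\theta'\rangle|\le1/400\qquad(\theta\in\Theta_0,\ \theta'\in\Theta_1).\tag{1}$$

Let $X$ be uniform on the sphere of radius $\ell$ in $\mathbb R^k$. For a unit vector $\theta$, put $S=\langle X,\theta\rangle$, so that $\mathbb ES^2=1$. The function $P(s)=\sin(\ell\arcsin(s/\ell))$ is an odd polynomial of degree $\ell$, bounded by 1 on $[-\ell,\ell]$.

As $\ell\to\infty$, $S$ converges in law to a standard normal $N$, and $P\to\sin$ locally uniformly. From $\sin s\ge s-s^3/6$ for $s\ge0$, we get $\mathbb E[\sin N;N\ge0]\ge2/(3\sqrt{2\pi})>0.265$. Also $\mathbb P(-1/20\le N<0)<0.02$. Hence, for large $\ell$,
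$$\mathbb E[P(S);S\ge0]-\mathbb P(-1/20\le S<0)\ge0.24.\tag{2}$$

**Step 2: a routing problem.** Give $x$ the label $\zeta(x)=(\lfloor20\langle x,\theta'\rangle\rfloor)_{\theta'\in\Theta_1}$. Keep the finitely many labels with $\sigma_\zeta=\mathbb P(\zeta(X)=\zeta)>0$. Two labels are *adjacent* if they differ by at most 1 in every coordinate.

Given numbers $h_\zeta\in[0,1]$, place a supply $\sigma_\zeta h_\zeta$ and a drain of capacity $\sigma_\zeta/2$ at each label. Supplies may go to adjacent drains. The least unrouted amount is
$$\operatorname{def}(h)=\max_Z\Bigl(\sum_{\zeta\in Z}\sigma_\zeta h_\zeta-\tfrac12\sum_{\zeta\text{ adjacent to }Z}\sigma_\zeta\Bigr),$$
which is 1-Lipschitz in the supremum norm. Set
$$h_\zeta(\theta)=\mathbb E\bigl[\tfrac12(1+P(\langle X,\theta\rangle))\mid\zeta(X)=\zeta\bigr].$$
This is a polynomial in $\theta$ of degree at most $\ell$.

If $\theta\in\Theta_1$, let $Z$ be the labels on which $S\ge0$. Their neighbors have $S\ge-1/20$, so (2) gives $\operatorname{def}(h(\theta))\ge0.12$.

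If $\theta\in\Theta_0$, consider the reflection $X'=X-2S\theta$. It preserves the law of $X$ and negates $S$. When $|S|\le10$, the labels of $X$ and $X'$ are adjacent by (1). On this event, send half the supply at $X$ to $\zeta(X)$ and half to $\zeta(X')$. Because $P$ is odd, drain $\zeta$ receives at most $\sigma_\zeta/2$. Hence $\operatorname{def}(h(\theta))\le\mathbb P(|S|>10)\le0.01$.

**Step 3: rounding without failure.** For a large prime $L$, there are $r$-wise independent uniform variables $(U_j)_{j\in\mathbb F_L}$ on $[0,1)$ whose empirical distribution function is *always* within $0.01$ of the uniform one. Take
$$U_j=\frac{((R(j)+w_j)\bmod L)+\xi_j}{L},$$
where $R$ is a uniform polynomial of degree below $r$ over $\mathbb F_L$, the $\xi_j$ are independent uniform variables on $[0,1)$, and $w$ is a fixed shift.

To find $w$, choose it uniformly. For each of the $L^r$ polynomials and each $0\le i\le L$, the fraction of residues below $i$ is within $0.005$ of $i/L$, except with probability $2e^{-cL}$. A union bound gives a shift that works in all cases. The $\xi_j$ add an error of at most $1/L$.

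To share $b$, draw $\theta$ uniformly from $\Theta_b$. Take an independent family $(U_{\zeta,j})_j$ for each label, and set
$$Y_{\zeta,j}=\mathbf 1\{U_{\zeta,j}<h_\zeta(\theta)\}.$$
Given $\theta$, any $r$ shares are independent Bernoulli variables. Their joint probabilities are polynomials of degree at most $r\ell$ in $\theta$, which proves $r$-privacy. The averages $\bar Y_\zeta$ over $j$ always satisfy $\operatorname{def}(\bar Y)\le0.02$ if $b=0$, and $\operatorname{def}(\bar Y)\ge0.11$ if $b=1$.

**Step 4: the network.** Give share $(\zeta,j)$ weight $\sigma_\zeta/L$ at the supply vertex of $\zeta$. Join each supply vertex by unit arcs to its adjacent drains and to one overflow vertex. Drain $\zeta$ has an arc of capacity $\sigma_\zeta/2$ to $\mathsf t$. The overflow vertex has arcs of capacities $0.02$ to $\mathsf t$ and $0.05$ to $\mathsf o$. Then
$$M_1-M_0=\min\{(\operatorname{def}(\bar Y)-0.02)_+,\,0.05\}=b/20.$$
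Multiply all weights and capacities by 20. ∎

### A.3 Proof of Proposition 3.4

Fix a large integer $r_0$. To *encode* a bit $z$, share $z$ and $1-z$ independently using Lemma 3.3 with privacy $r_0$. Let $M$ be the total number of shares. Put $w=r_0^D$ for a large integer $D$, and $\gamma=1/(27e^4M)$.

**Step 1: sparse masks.** There is a matrix $G\in\mathbb F_2^{wM\times w}$ with at most five ones per row such that
$$\text{any }s\le\gamma w\text{ rows have a sum of Hamming weight at least }s.\tag{3}$$
Indeed, let each row be a sum of five independent uniform coordinate vectors. If $s$ rows have a sum of weight below $s$, their $5s$ draws hit fewer than $3s$ columns. The probability that this happens for some set of rows is at most
$$\sum_{1\le s\le\gamma w}\binom{wM}s\binom w{3s}\Bigl(\frac{3s}w\Bigr)^{5s}
\le\sum_{1\le s\le\gamma w}\Bigl(\frac{9e^4Ms}w\Bigr)^s\le\frac12.$$

**Step 2: the shares.** Let $z^0=(b,0,\dots,0)\in\mathbb F_2^w$, and let $z^1,\dots,z^D$ be independent and uniform in $\mathbb F_2^w$. For $t<D$, encode the bits of $z^t$ independently to obtain $y^t\in\mathbb F_2^{wM}$. Set
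$$x^t=y^t+Gz^{t+1}\quad(t<D),\qquad x^D=z^D.$$
The final shares are the bits of $x^0,\dots,x^D$ and their complements. Thus $K=2w(DM+1)$.

**Step 3: decoding.** Suppose $z^{t+1}$ and its complement are available. Each bit of $y^t=x^t+Gz^{t+1}$ is a parity of at most six available bits. The networks of Lemma 3.3 then give $z^t$ and its complement. Each layer multiplies the total demand by at most $20\cdot192=3840$. By Lemma A.1, a network of load at most $3840^D$ outputs $b$.

**Step 4: privacy.** Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. It suffices to show that $\mathbb E\prod_t\chi_{S_t}(x^t)$ does not depend on $b$ when $\sum_t|S_t|\le\gamma w$.

Let $T_{t+1}$ be the support of the sum of the rows of $G$ indexed by $S_t$. The pairs $(z^t,y^t)$ are independent across layers, so the expectation equals
$$\mathbb E\chi_{S_0}(y^0)\cdot\prod_{t=1}^{D-1}\mathbb E\bigl[\chi_{T_t}(z^t)\chi_{S_t}(y^t)\bigr]\cdot\mathbb E\bigl[\chi_{T_D}(z^D)\chi_{S_D}(z^D)\bigr].$$
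Suppose this depends on $b$. Then $|S_0|>r_0$, and every later factor is nonzero.

Fix $1\le t<D$ and $v\in T_t$. If $S_t$ contained at most $r_0$ shares of the uniform bit $z_v^t$, those shares would be independent of it and factor $t$ would vanish. Using (3), we get
$$|S_t|\ge r_0|T_t|\ge r_0|S_{t-1}|.$$
So $|S_{D-1}|\ge r_0^D=w$, a contradiction. The scheme is $\lfloor\gamma w\rfloor$-private.

As $D\to\infty$, we have $\log\lfloor\gamma w\rfloor/\log K\to1$ and $\log(3840^D)/\log K\to\log3840/\log r_0$. Choose $r_0$ to make the second limit smaller than $\delta$. ∎

## B Proof of Proposition 3.5

Constants here may depend on the scheme, but never on $H$. Note that $\lambda\ge1$, since the network can output 1.

**Step 1: a tree of shares.** Share $b$, share each resulting bit independently, and continue for $H$ levels. This gives leaves $y=(y_\omega)_{\omega\in[K]^H}$.

The leaves are $r^H$-private, by induction on $H$. Given $r^H$ leaves, at most $r$ subtrees of the root contain more than $r^{H-1}$ of them. In each other subtree, the law of the chosen leaves does not depend on the bit it shares. Their joint law therefore depends on at most $r$ top-level shares, and hence not on $b$.

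For a word $\omega=i_1\cdots i_t$, put $\tau_\omega=a_{i_1}\cdots a_{i_t}$. These are the demands in the decoding circuit, and $\sum_{|\omega|=t}\tau_\omega=\lambda^t$.

**Step 2: a template.** Divide the unit cube into $\lceil K^{1/q}\rceil^q$ equal cells. In $K$ of them, take the concentric closed cube of half the side length. These *child cubes* have side $\rho\ge K^{-1/q}/4$. Let $\Omega$ be the open unit cube with the child cubes removed.

Choose two *terminals* $\mathsf o^+,\mathsf t^+$ in the relative interior of the top face of the unit cube. Let $\mathsf o_i,\mathsf t_i$ be the corresponding terminals of child cube $i$. Add these arcs to the scheme's network:

- *wires* $\mathsf o_i\to u_i$;
- *connectors* $\mathsf o\to\mathsf o^+$, $\mathsf t\to\mathsf t^+$ and $\mathsf t_i\to\mathsf t$;
- *bypasses* $u_i\to\mathsf t$;
- a *switch* $\mathsf o\to\mathsf t$.

Since $\Omega$ is open and connected and $q\ge3$, general position gives a polygonal drawing in which arcs meet only at common endpoints. We take it inside $\Omega$ except at the terminals, where the single incident arc meets the face perpendicularly.

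Make every bend a vertex. Cut every straight segment at one common small distance $s$ from both ends, and cut its middle part into much shorter pieces. For a piece $e$, let $B_e$ be the closed ball with diameter $e$. Then:

- $B_e$ contains no vertex other than the endpoints of $e$;
- $B_e\subset\Omega$, apart from a terminal that is an endpoint of $e$.

For an end piece at a vertex $v$, the ball $B_e$ lies in the ball of radius $s$ around $v$ and touches its boundary only at the other endpoint. No other vertex is closer than $s$ to $v$. If $v$ is a terminal, $B_e$ is tangent to the face. For middle pieces, each middle part has positive distance from all other segments and from the complement of $\Omega$.

**Step 3: the full drawing.** Repeat the template in the child cubes, recursively, at depths $0,\dots,H-1$. Parent and child copies share terminals. There is $c_0>0$ such that
$$\operatorname{dist}(v,B_e)\ge c_0\rho^t\tag{4}$$
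for every piece $e$ at depth $t$ and every vertex $v$ that is not an endpoint of $e$.

To see this, rescale the copy containing $e$ to unit size. Its own vertices give finitely many cases. All other vertices lie outside $\Omega$. They also avoid fixed open neighborhoods of its terminals, because only the two copies sharing a terminal come near it. The complement of $\Omega$ and of these neighborhoods is closed and disjoint from the compact set $B_e$. This proves (4).

In copy $\omega$, at depth $t$, assign capacities as follows.

- Original capacities are multiplied by $\tau_\omega$.
- Wire $i$ has capacity $\tau_\omega a_i$.
- Connectors have capacity $\tau_\omega\lambda^{H-t}$.
- Bypasses have capacity $\tau_\omega\lambda$ if $t=H-1$, and 0 otherwise.
- The root switch has capacity $\beta\in\{0,1\}$. All other switches have capacity 0.

Pieces inherit the direction and capacity $c_e$ of their arc. Their total capacity satisfies
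$$\Lambda_\beta:=\sum_ec_e\le CH\lambda^H.$$

Place supply $\tau_\omega y_\omega$ at each leaf terminal $\mathsf o_\omega$, $|\omega|=H$, and let $T(y)$ be the total supply. Let $F_\beta(y)$ be the maximum flow to the root terminal $\mathsf t^+$ that avoids bypasses. Each connector can carry all the supply below it, so connectors impose no constraint. The construction in Lemma A.1 therefore gives
$$F_1(y)-F_0(y)=b.\tag{5}$$

**Step 4: the score laws.** Let $e^-$ and $e^+$ denote the tail and head of piece $e$. Mark one piece of each bypass at depth $H-1$. Put $\kappa=c_1\rho^{pH}$, where $c_1\le c_0^p$ is small enough that $\kappa<|e|^p$ for every marked piece.

If $e$ is unmarked, let $z_e$ be its midpoint. If it is marked, choose $z_e\in e$ with $|z_e-e^+|^p-|z_e-e^-|^p=\kappa$. Define the reduced cost
$$\bar c(e,v)=|z_e-v|^p-|z_e-e^-|^p.$$
It vanishes at $e^-$. At $e^+$ it equals $\kappa$ for a marked piece and 0 otherwise. It is at least $\kappa$ at every other vertex, by (4), because the ball centered at $z_e$ through $e^-$ lies in $B_e$.

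Set
$$\mu=\frac1{\Lambda_\beta}\sum_ec_e\delta_{z_e},\qquad
\nu_y=\frac1{\Lambda_\beta}\Bigl(\sum_ec_e\delta_{e^-}-\sum_{|\omega|=H}\tau_\omega y_\omega\delta_{\mathsf o_\omega}+T(y)\delta_{\mathsf t^+}\Bigr).$$
Both are probability measures, since a piece of capacity $\tau_\omega$ leaves each leaf terminal. We claim that
$$\Lambda_\beta W_p^p(\mu,\nu_y)=\sum_ec_e|z_e-e^-|^p+\kappa\bigl(T(y)-F_\beta(y)\bigr).\tag{6}$$

For the upper bound, take a maximum flow avoiding bypasses. Send the unused supplies through their wires, bypasses and connectors to $\mathsf t^+$. Call the resulting flow $f$. From $z_e$, transport mass $f_e$ to $e^+$ and mass $c_e-f_e$ to $e^-$. By flow conservation, this couples $\Lambda_\beta\mu$ with $\Lambda_\beta\nu_y$. Its reduced cost is $\kappa(T-F_\beta)$.

For the lower bound, delete the marked pieces and take a minimum cut $Z\not\ni\mathsf t^+$. The listed values of $\bar c$ give, for all $e$ and $v$,
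$$\bar c(e,v)\ge\kappa\bigl(\mathbf 1_Z(e^-)-\mathbf 1_Z(v)-\mathbf 1\{e\text{ is unmarked and leaves }Z\}\bigr).$$
Integrating against any coupling bounds its reduced cost below by
$$\kappa\Bigl(\sum_{\mathsf o_\omega\in Z,\ |\omega|=H}\tau_\omega y_\omega-\sum_{e\text{ unmarked, leaving }Z}c_e\Bigr)=\kappa(T-F_\beta).$$
This proves (6).

**Step 5: equivalence and the gap.** Let $\mathbb E_b$ denote expectation when the secret is $b$. By (5), some $\beta\in\{0,1\}$ satisfies $|\mathbb E_1F_\beta-\mathbb E_0F_\beta|\ge1/2$. Fix it, and take the two laws of $(\mu,\nu_y)$ as the ensembles.

The measure $\mu$ is fixed and $\nu_y$ is affine in $y$. Every probability of an $m$-sample is thus a polynomial of degree at most $m$ in $y$. By Step 1, the ensembles are $r^H$-equivalent, and $\mathbb E_1T=\mathbb E_0T$. By (6), their gap is at least
$$\frac{\kappa}{2\Lambda_\beta}\ge\frac{c\rho^{pH}}{H\lambda^H}\ge\frac cH\bigl(4^pK^{p/q}\lambda\bigr)^{-H}.\qquad∎$$

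## C Proofs for Section 4

### C.1 Two auxiliary lemmas

**Lemma C.1 (A nearly polynomial kernel).** Let $g_1,\dots,g_N$ be functions on a finite set with $\sum_i|g_i|\le1$, and let $n\ge13$. For each probability measure $\mu$, there is a random vector $\hat g$, with values in a fixed finite set, such that
$$\mathbb P(|\hat g_i-\mu g_i|>8\pi/n)\le1/6\quad\text{for every }i.$$
Its probability vector is within $3\cdot2^{-6n}$ in $\ell_1$ of a vector of polynomials in $\mu$ of degree at most $12n$.

*Proof.* Consider the unit vector with entries $n^{-N/2}\exp(\mathrm i\sum_it_i\mu g_i)$, indexed by $t\in\{0,\dots,n-1\}^N$. Apply the unitary discrete Fourier transform. Use the squared moduli as probabilities on frequencies in $(\frac{2\pi}n\mathbb Z\cap(-\pi,\pi])^N$.

In coordinate $i$, a frequency at circular distance $\Delta$ from $\mu g_i$ has probability
$$\frac{\sin^2(n\Delta/2)}{n^2\sin^2(\Delta/2)}\le\frac{\pi^2}{n^2\Delta^2}.$$
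Distances above $8\pi/n$ have total probability at most $2\sum_{j\ge4}(4j^2)^{-1}\le1/6$. Smaller circular distances equal ordinary distances, since $|\mu g_i|\le1$.

Every phase has absolute value at most $n$. Truncating each exponential series at degree $6n$ changes the unit vector by at most $n^{6n}/(6n)!\le2^{-6n}$ in $\ell_2$. Unitarity and Cauchy–Schwarz give the $\ell_1$ bound. ∎

Let $\mathcal F$ be the set of convex $\sqrt q$-Lipschitz functions on $\mathbb R^q$ that vanish at 0. Given $f\in\mathcal F$ and $\varepsilon\in(0,1]$, put $g=f+|\cdot|^2/2$ and
$$M(x)=\{v:g(x+v)+g(x-v)-2g(x)\le\varepsilon\}.$$
This is the unit ball of a norm $\|\cdot\|_x$, and $|v|\le\sqrt\varepsilon\|v\|_x$. Write $B_x(t)=x+tM(x)$.

**Lemma C.2 (Covering).**

1. If $z\in B_x(1/8)$, then $\|\cdot\|_z$ and $\|\cdot\|_x$ agree within a factor of 4.
2. For $0<\eta\le1/8$, every finite $\mathcal X\subset[0,1]^q$ is covered by at most $C\eta^{-q}\varepsilon^{-q/2}$ balls $B_x(\eta)$ with centers in $\mathcal X$. Each point lies in at most $C\eta^{-q}$ of the corresponding balls $B_x(1/8)$.

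*Proof.* Subtract from $g$ a supporting affine function at $x$. The result $\tilde g$ is nonnegative, and at most $\varepsilon$ on $B_x(1)$. If $z\in B_x(1/2)$ and $v\in M(x)/2$, the second difference at $z$ with step $v$ is at most $2\varepsilon$. By convexity, $v/2\in M(z)$. Hence $\|\cdot\|_z\le4\|\cdot\|_x$. If $z\in B_x(1/8)$, then $x\in B_z(1/2)$, and the reverse comparison follows.

Choose a maximal set of centers in $\mathcal X$ whose balls $B_x(\eta/17)$ are disjoint. For each $z\in\mathcal X$, the ball $B_z(\eta/17)$ meets one of them. The norms at the two centers agree within a factor of 16, so $z\in B_x(\eta)$.

If $z\in B_x(1/8)$, then $B_x(\eta/17)$ lies in $B_z(1)$ and contains a translate of $(\eta/68)M(z)$. Comparing volumes gives the overlap bound.

It remains to count the centers. The $\varepsilon$-subdifferential
$$\{\xi:g(z)\ge g(x)+\langle\xi,z-x\rangle-\varepsilon\ \text{ for all }z\}$$
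lies in a ball of radius $C$. Its support function is $h(v)=\inf_{t>0}(g(x+tv)-g(x)+\varepsilon)/t$ (Rockafellar, 1970, §23). If $\|v\|_x=1$, then
$$h(v)+h(-v)=\inf_{t,t'>0}\Bigl[\frac{\tilde g(x+tv)+\varepsilon}t+\frac{\tilde g(x-t'v)+\varepsilon}{t'}\Bigr]\ge\varepsilon.$$
The inequality is immediate if $t\le1$ or $t'\le1$, and follows from convexity otherwise.

The centroid of a convex body is at least a fraction $1/(q+1)$ of the width away from each supporting hyperplane. So the centroid $\xi_x$ of the $\varepsilon$-subdifferential satisfies
$$g(z)\ge g(x)+\langle\xi_x,z-x\rangle-\varepsilon+\frac{\varepsilon}{q+1}\|z-x\|_x\quad\text{for all }z.\tag{7}$$
Split the centers into $C\varepsilon^{-q/2}$ classes, within which $|\xi_x-\xi_{x'}|\le\sqrt\varepsilon/(2q+2)$. Take $x,x'$ in one class and $z\in B_{x'}(1)$. The $\varepsilon$-subgradient inequality at $x'$, applied to $2x'-z$ and then to $x$, gives
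$$g(z)\le g(x')+\langle\xi_{x'},z-x'\rangle+2\varepsilon\le g(x)+\langle\xi_{x'},z-x\rangle+3\varepsilon.$$
Together with (7) and $|z-x|\le\sqrt\varepsilon\|z-x\|_x$, this yields $\|z-x\|_x\le8(q+1)$.

Choose $x$ in the class with $M(x)$ of least volume. All the disjoint balls of the class lie in $B_x(8q+8)$, so there are at most $C\eta^{-q}$ of them. ∎

### C.2 Proof of Theorem 4.1

Let $n$ be large. Round scores to the grid $\mathcal X$ of mesh $1/n$, which changes $W_2^2$ by $O(1/n)$. Call the rounded laws $\mu,\nu$. We describe an auxiliary random experiment that approximates their cost and whose law is almost polynomial in $(\mu,\nu)$.

**Step 1: hierarchies.** Let $J=\lceil q^{-1}\log_2n\rceil$. A *hierarchy* consists of nested partitions $\mathcal A_0=\{\mathcal X\},\mathcal A_1,\dots,\mathcal A_J$ and a parallelepiped $E_A\supset A$ for each cell. The root's parallelepiped is the unit cube. Cells at different levels count as distinct, and $A^\uparrow$ denotes the parent of $A$. Define
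$$D_A(f)=\sum_{v\text{ vertex of }E_A}\bigl(f(v)-f(\text{center of }E_A)\bigr).$$
If $f_A$ is a supporting affine function of $f\in\mathcal F$ at that center, then $0\le f-f_A\le D_A(f)$ on $E_A$. For a probability measure $\hat\mu$ on $\mathcal X$, let
$$w(f)=\frac1n\Bigl(1+\sum_{j=1}^J\sum_{A\in\mathcal A_j}\bigl(D_A(f)+D_{A^\uparrow}(f)\bigr)\Bigr)+\sum_{A\in\mathcal A_J}\hat\mu(E_A)D_A(f).$$

For each $f\in\mathcal F$, some hierarchy has
$$w(f)\le CJ^{q+1}n^{-2/q}.\tag{8}$$
Apply Lemma C.2 at levels $j=1,\dots,J$, with $\varepsilon=4^{-j}$ and $\eta=1/(32qJ)$. Assign each point to a covering center at level $J$, and each center at level $j+1$ to a covering center at level $j$. Grouping points by their ancestors defines the partitions.

Consider a chain descending from a level-$j$ center $x$. Norms increase as $\varepsilon$ decreases. By part 1 of the lemma, each step has length at most $4\eta$ in the level-$j$ norm $\|\cdot\|_x$, as long as it starts in $B_x(1/8)$. There are at most $J$ steps, so by induction the cell of $x$ lies in $B_x(1/(8q))$.

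An Auerbach basis gives a centered parallelepiped $P$ with $M(x)\subset P\subset qM(x)$. Take $E_A=x+P/(8q)\subset B_x(1/8)$. At level $j$ there are at most $CJ^q2^{jq}$ cells, each with $D_A(f)\le C4^{-j}$. Each point lies in at most $CJ^q$ of their parallelepipeds. Since $q\ge2$, summing gives (8).

The set $\mathcal F$ is convex and compact for locally uniform convergence, and each $w$ is continuous and affine. By compactness, finitely many hierarchies suffice for (8), after doubling $C$. The minimax theorem then gives a *random* hierarchy, depending only on $\hat\mu$, with
$$\sup_{f\in\mathcal F}\mathbb E\,w(f)\le CJ^{q+1}n^{-2/q}.\tag{9}$$

**Step 2: a confidence set.** Let $\hat\mu$ be the empirical measure of $n$ draws from $\mu$, and draw a hierarchy as in (9).

In each cell $A$, choose a simplex with vertices in $A$ and maximal volume in the affine hull of $A$. Its barycentric coordinates $\ell_{A,i}$ have absolute value at most 1 on $A$. The functions
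$$g_{A,i}=\frac{\ell_{A,i}\mathbf 1_A}{(q+1)(J+1)}$$
satisfy the hypothesis of Lemma C.1, and their number is polynomial in $n$. Let $\hat g$ be the coordinatewise median of $C\log n$ independent outputs of that lemma.

Let $\mathcal K_\mu$ consist of the probability measures $\tilde\mu$ on $\mathcal X$ such that
$$|\tilde\mu g_{A,i}-\hat g_{A,i}|\le8\pi/n,\qquad \tilde\mu(E)\le2\hat\mu(E)+C\log n/n$$
for all $A,i$ and all parallelepipeds $E$. Parallelepipeds have finite VC dimension, so they have polynomially many traces on $\mathcal X$. Chernoff bounds and a union bound give $\mathbb P(\mu\in\mathcal K_\mu)\ge1-1/n$.

On $\mathcal X$, decompose
$$f=f_{\mathcal X}+\sum_{j=1}^J\sum_{A\in\mathcal A_j}(f_A-f_{A^\uparrow})\mathbf 1_A+\sum_{A\in\mathcal A_J}(f-f_A)\mathbf 1_A.$$
Expand each affine term in barycentric coordinates. Its coefficients are at most $D_A(f)+D_{A^\uparrow}(f)$ in absolute value, or $C$ for the root. The first constraint controls these terms, and the second controls the last sum. When $\mu\in\mathcal K_\mu$, we get
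$$0\le\sup_{\tilde\mu\in\mathcal K_\mu}\tilde\mu f-\mu f\le C(\log n)\,w(f)\qquad\text{for all }f\in\mathcal F.\tag{10}$$
This inequality is unchanged by adding a constant to $f$.

**Step 3: duality.** Construct $\mathcal K_\nu$ independently. Kantorovich duality gives $W_2^2=\mu|\cdot|^2+\nu|\cdot|^2-2\Gamma$, where
$$\Gamma=\min_{(f,f')}(\mu f+\nu f')\in[0,q].$$
The minimum is over convex $\sqrt q$-Lipschitz pairs with $f(x)+f'(y)\ge\langle x,y\rangle$ on $\mathcal X^2$. Over the same pairs, define
$$\widehat\Gamma=\inf_{(f,f')}\Bigl(\sup_{\mathcal K_\mu}\tilde\mu f+\sup_{\mathcal K_\nu}\tilde\nu f'\Bigr).$$
Clip it to $[0,q]$, and set it to 0 if either set is empty.

When both sets contain the true laws, $\widehat\Gamma\ge\Gamma$. For the other direction, apply (10) and (9) to one fixed optimal pair. This gives
$$|\mathbb E\widehat\Gamma-\Gamma|\le Cn^{-2/q}(\log n)^{q+2}.$$

**Step 4: a statistic.** The probability of each outcome of the $n$ draws is a monomial of degree $n$. Given those draws, the law of the hierarchy does not depend on $\mu$. By Lemma C.1, $\mathbb E\widehat\Gamma$ is therefore within $C/n$ of a polynomial of degree at most $Cn\log n$ in each of $\mu$ and $\nu$.

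Choose $n\asymp m/\log m$ so that this degree is at most $m$. We obtain a polynomial $\Psi$ within $Cm^{-2/q}(\log m)^{q+3}$ of $W_2^2$. Make it homogeneous of degree $m$ in each argument, by multiplying monomials by powers of the total masses. For rounded scores $x_i,x_i'$, set
$$\phi=\frac1{(m!)^2}\sum_{I,I'\subset[m]}(-1)^{|I|+|I'|}\,\Psi\Bigl(\sum_{i\in I}\delta_{x_i},\sum_{i\in I'}\delta_{x_i'}\Bigr).$$
This is the polarization of $\Psi$, so $\mathbb E\phi=\Psi(\mu,\nu)$. Since $\Psi$ is bounded by $C$ on probability measures, $|\phi|\le C(2^mm^m/m!)^2\le C(2e)^{2m}$. Bounded values of $m$ are covered by taking $\phi=0$. ∎

### C.3 Proof of Corollary 4.2

**Lower bounds.** For $q\ge3$, combine Theorem 3.1 with Proposition 2.2.

For $q\le2$, use the binary scores of Section 1.1, for which $W_p^p=|t|/2$. The best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $m$ has error of order $1/m$ (Bernstein, 1914). By duality and Carathéodory's theorem, there are two finitely supported laws of $t$ that share their first $m$ moments and whose values of $\mathbb E|t|$ differ by at least $c/m$. They define $m$-equivalent ensembles.

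**Upper bounds.** If $q\ge\max(3,2p)$, average the plug-in estimates. The error bounds quoted in Section 4 pass to the average for every $d$. If $p=2$ and $q\in\{2,3\}$, combine Theorem 4.1 with Proposition 2.2.

If $q=1$, let $F_0,F_1$ be the two distribution functions. Then $W_1=\int_0^1|F_0-F_1|$. The monotone coupling has cross moment $\iint\min(1-F_0(x),1-F_1(y))\,dx\,dy$. Hence $W_2^2$ equals $\iint|F_0(x)-F_1(y)|\,dx\,dy$ plus an affine functional of the two laws, with both integrals over $[0,1]^2$.

In either formula, replace the absolute value by its best polynomial approximation of degree $m$, and polarize as in Step 4. This gives a statistic bounded by $C^m$ with bias $O(1/m)$. Proposition 2.2 completes the proof. ∎
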